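# Prediction Error in Hierarchical Predictive Coding, Computed to Polynomially Many Bits, Is PP^NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Predictive Coding, a prediction is a marginal distribution of a Bayesian network, and its error is its relative entropy to an observation. Kwisthout (2014) proved that comparing the entropy or the error of a prediction with a threshold is PP-hard, and stated that both problems are in PP. We raise the lower bound to $\mathsf{PP}^{\mathsf{NP}}$ when the number of prediction variables is unbounded, even for binary variables and a uniform observation. The bound is optimal when the comparison is made to polynomially many bits and the observation is a strictly positive distribution given by a network. In that setting the stated membership in PP is therefore equivalent to $\mathsf{PP}=\mathsf{PP}^{\mathsf{NP}}$. In the same setting, belief revision, model revision, observation and intervention are $\mathsf{PP}^{\mathsf{NP}}$-complete when they have a fixed number of degrees of freedom. All these problems fall into PP when the prediction has polynomially many outcomes.

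## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the cortex as a stack of generative models, each of which predicts the level below it and adapts when its prediction fails [5, 10]. The failure is measured by relative entropy. Whether the theory can explain efficient cognition depends on what it costs to evaluate and lower this quantity.

Kwisthout [14] modeled one level of the stack as a Bayesian network. He showed that evaluating the entropy or the error of a prediction is PP-hard, already for one binary prediction variable. His Theorems 1 and 2 also assert membership in PP, with no bound on the number of prediction variables. This would give prediction error exactly the complexity of probabilistic inference. For belief revision he proved PP-hardness and considered membership in PP unlikely once there are several hypothesis variables.

We determine how far these lower bounds can be raised. Entropy and relative entropy are hard for $\mathsf{PP}^{\mathsf{NP}}$ under polynomial-time many-one reductions. With polynomially many bits of precision, as assumed in [14], and a strictly positive observation, they are complete for this class. Their membership in PP would thus put the second level of the polynomial hierarchy inside PP.

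The lower bound uses two facts. First, a second difference of $a\log a$ is much larger at zero than at any positive integer, so it can detect that a formula has no solutions. Second, the larger of two random elements of an ordered set has the same entropy for every ordering. This lets us place an unknown solution count inside a distribution of known entropy, and then perturb the distribution at that one place.

Section 2 fixes conventions and reviews earlier work. Section 3 classifies entropy and relative entropy. Section 4 treats belief and model revision with a fixed number of free parameters, and Section 5 treats observation and intervention with polynomially many options. Section 6 examines the role of these size parameters, and Section 7 concludes.

## 2 Preliminaries

A Bayesian network $\mathcal B$ consists of a directed acyclic graph on finite-valued variables and a rational conditional probability table for each variable. We write $\Omega(\mathbf V)$ for the set of joint values of a set $\mathbf V$ of variables. As in [14], the variables are divided into hypotheses Hyp, which are sources, predictions Pred, which are sinks, and intermediate variables Int.

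Logarithms have base 2, and $f(a)=a\log a$ with $f(0)=0$. The entropy and the error of the prediction are

$$E(\mathrm{Pred})=-\sum_{\omega\in\Omega(\mathrm{Pred})}f(\Pr(\omega)),\qquad D_{\mathrm{KL}}=\sum_{\omega\in\Omega(\mathrm{Pred})}\Pr(\omega)\log\frac{\Pr(\omega)}{\Pr_{\mathrm{Obs}}(\omega)}.$$

The error after a revision $\psi$ is written $D_{\mathrm{KL}[\psi]}$. Two conventions apply to all results below.

*Observations.* The distribution $\Pr_{\mathrm{Obs}}$ is strictly positive, so the error is always defined. It may be given as a table or as a marginal of a second network. Our lower bounds use a network of independent fair coins.

*Precision.* Each problem compares a real quantity with a rational threshold $q$. For the revision problems this quantity is the best attainable value. An instance also contains an integer $L$ in unary, and the quantity is promised to differ from $q$ by at least $2^{-L}$. A problem is in a class if some language of the class agrees with it on the promised instances. Our reductions produce only promised instances, so the lower bounds also hold for exact comparison.

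We let $s$ denote the length of the instance. Then $|\Omega(\mathrm{Pred})|\le2^s$. If $Q\le 2^s$ is the product of the denominators of all table entries, then $Q$ times the probability of a partial assignment is a #P function. In particular, every nonzero probability of this kind is at least $2^{-s}$.

### 2.1 Computational Complexity

The class $\mathsf{PP}^{\mathsf{NP}}$ contains the languages decided by majority by a probabilistic polynomial-time machine with an NP oracle. It contains both PP and $\mathsf{NP}^{\mathsf{NP}}$, and it is closed under complement. Hardness always refers to deterministic polynomial-time many-one reductions.

A $\mathsf{GapP}^{\mathsf{NP}}$ function is a difference of two $\#\mathsf P^{\mathsf{NP}}$ functions. By *gap values* we mean a family of rationals $g(w,i)/d(w)$. Here $w$ is the instance, $i$ is an index of polynomial length, $g\in\mathsf{GapP}^{\mathsf{NP}}$, and $d$ is a positive integer computable in polynomial time. The sign of a gap value is found with two $\mathsf{PP}^{\mathsf{NP}}$ queries.

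Gap values are closed under uniform sums of exponentially many terms and uniform products of polynomially many factors [8]. Expanding into such sums of products shows that they are also closed under:

- determinants and iterated products of matrices of polynomial size;
- taking coefficients of products and compositions of polynomials, in a fixed number of variables and with polynomial degree.

We use three further published results.

**(A)** For each $g\in\#\mathsf P$ there is a probabilistic algorithm with an NP oracle that estimates $g(w)$ within a factor 2, with probability at least $1-2^{-\tau}$, in time polynomial in $|w|+\tau$ [13, 18].

**(B)** PP is closed under polynomial-time reductions that make a constant number of rounds of nonadaptive queries [9]. The proof relativizes, so the same holds for $\mathsf{PP}^{\mathsf{NP}}$.

**(C)** $\mathsf{PP}^{\mathsf{NP}}\subseteq\mathsf P^{\mathsf{PP}}$ [19].

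We also need one elementary fact.

**(D)** Fix a power of two $\Gamma\ge2$. In time polynomial in $j$ one can compute a rational polynomial $\Lambda$ with $|\Lambda(a)-\log a|\le2^{-j}$ on $[1/\Gamma,\Gamma]$.

To obtain $\Lambda$, truncate the series $\log a=\log\Gamma-\frac1{\ln2}\sum_{i\ge1}(1-a/\Gamma)^i/i$, which converges geometrically on this interval, and round $1/\ln 2$.

### 2.2 Previous Work

The hardness of computing the entropy of a network goes back to Cooper and Herskovits [6]. PP-completeness of the relative entropy between two *joint* distributions is stated in [15]. For a joint distribution, each term of the sum can be evaluated to the required precision in polynomial time. For the marginals in [14], the argument of each logarithm is itself a #P quantity, so summing the terms no longer gives membership in PP. Algorithms that exploit network structure are given in [16, 17].

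For the entropy of the output of a circuit, the strongest earlier lower bounds we know are PP-hardness [22] and NISZK-hardness [11]. The latter holds already at constant precision. It gives a reason to doubt a routine proof of membership in PP, because NISZK is not contained in PP relative to some oracle [4]. The class $\mathsf{PP}^{\mathsf{NP}}$ contains both of these classes.

Whether $\mathsf{PP}^{\mathsf{NP}}=\mathsf{PP}$ is, to our knowledge, open. The first class reduces to the second under randomized reductions [20], but relative to some oracle even $\mathsf P^{\mathsf{NP}}$ is not contained in PP [3].

Our upper bounds first locate a probability roughly and then use a polynomial that is accurate near it. This idea is familiar from statistical entropy estimation; see, e.g., [12]. Lemma 3 adapts the critical point method of real algebraic geometry [2].

## 3 The Complexity of Computing Entropy and Relative Entropy

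We begin with the first problem of [14] and the problem that we reduce to it.

ENTROPY
**Instance:** A network $\mathcal B$ with designated sets Hyp and Pred; a rational $q$.
**Question:** Is $E(\mathrm{Pred})<q$?

COUNTUNSAT
**Instance:** A CNF formula $\phi(x,z)$ with $x\in\{0,1\}^n$ and $z\in\{0,1\}^m$; an integer $t$.
**Question:** Is $\phi(x,\cdot)$ unsatisfiable for at least $t$ values of $x$?

COUNTUNSAT is $\mathsf{PP}^{\mathsf{NP}}$-complete, by the characterization of this class in [21]. We recall the hardness argument. Given a probabilistic machine with a SAT oracle, let $x$ record a coin sequence, the oracle answers, and the lexicographically first witness for each positive answer, with unused positions set to zero. Being a correct record of an accepting run is a coNP property, and each accepting coin sequence has exactly one correct record. The Cook–Levin theorem now supplies $\phi$, and $t$ is one more than half the number of coin sequences.

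Let $u(x)$ be the number of solutions of $\phi(x,\cdot)$, and let $N$ be the number of $x$ with $u(x)=0$. We assume that the all-zero string $\mathbf 0$ is never a solution. This can be arranged by adding a new $z$-variable as a unit clause.

For each $x$, order $\{0,1\}^m$ by listing the solutions first and the non-solutions afterwards, each group lexicographically. Let $r_x(z)$ be the number of strings that precede $z$, and put $K=2^m$. Then

$$r_x\text{ is a bijection onto }\{0,\dots,K-1\},\qquad r_x(\mathbf 0)=u(x).\tag{1}$$

Ranks are hard to compute, but two strings are easy to compare: it suffices to compare the binary numbers $(\neg\phi(x,z),z)$ and $(\neg\phi(x,z'),z')$.

As an example, take $\phi_{\mathrm{ex}}=z_1\wedge x_1\wedge(x_2\vee z_2)$, for which $N=2$.

| $x$ | order of the strings $z$ | $u(x)$ |
|---|---|---|
| 00, 01 | **00**, 01, 10, 11 | 0 |
| 10 | 11, **00**, 01, 10 | 1 |
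| 11 | 10, 11, **00**, 01 | 2 |

We construct a network $\mathcal B_\phi$ whose sources are fair coins. They form an $n$-bit string $X$, two $m$-bit strings $Z$ and $Z'$, two bits $H$ and $C$, and $n+1$ further bits whose conjunction we call $S$. Thus $\Pr(S=1)=\varepsilon$, where $\varepsilon=2^{-n-1}$. Deterministic gates with at most two parents compute

$$\begin{aligned}
Y&=\text{the later of }Z\text{ and }Z'\text{ in the order for }X,\\
T&=[Z=Z']\wedge\neg S,\\
B&=C\wedge\neg\bigl(H\wedge S\wedge[Z=Z'=\mathbf 0]\bigr).
\end{aligned}$$

The prediction variables are sink copies of the bits of $X,Y,T,B$, and $\mathrm{Hyp}=\{H\}$. Define

$$E_0=n-2Kf\Bigl(\frac{1-\varepsilon}{2K^2}\Bigr)-2\sum_{r=0}^{K-1}f\Bigl(\frac{r+\varepsilon/2}{K^2}\Bigr),$$

$$\kappa=\tfrac34\log3-1>0.188,\qquad \gamma=\frac{\kappa\varepsilon}{2^nK^2}.$$

These numbers depend on $\phi$ only through $n$ and $m$.

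**Lemma 1.** *In $\mathcal B_\phi$ we have*

$$\gamma N\le E_0-E(\mathrm{Pred})\le\gamma\,(N+\tfrac14).$$

*If $\Pr(H=1)$ is changed to any $\theta\in[0,1]$, then $E(\mathrm{Pred})\le E_0$, with equality at $\theta=0$. The number $E_0$ can be computed within $2^{-j}$ in time polynomial in $n+m+j$.*

*Proof.* Let $\Pr(H=1)=\theta$ and condition on $X=x$. Exactly $2r_x(y)$ ordered pairs of distinct strings have $y$ as their later element, and for these pairs $T=0$ and $B$ is fair. The only other pair that gives $Y=y$ is $(y,y)$. The conditional probabilities of the outcomes, multiplied by $K^2$, are therefore as follows.

| | $B=0$ | $B=1$ |
|---|---|---|
| $T=1$, any $y$ | $(1-\varepsilon)/2$ | $(1-\varepsilon)/2$ |
| $T=0$, $y\ne\mathbf 0$ | $r_x(y)+\varepsilon/2$ | $r_x(y)+\varepsilon/2$ |
| $T=0$, $y=\mathbf 0$ | $u(x)+(1+\theta)\varepsilon/2$ | $u(x)+(1-\theta)\varepsilon/2$ |

For $\theta=0$, property (1) shows that this distribution has entropy $E_0-n$ for every $x$. Changing $\theta$ affects only the last row. Since $f(a/K^2)-f(a)/K^2$ is linear in $a$, we obtain

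$$E_0-E(\mathrm{Pred})=\frac1{2^nK^2}\sum_x\Delta_\theta(u(x)),\tag{2}$$

where

$$\Delta_\theta(u)=f\Bigl(u+\frac{(1+\theta)\varepsilon}2\Bigr)+f\Bigl(u+\frac{(1-\theta)\varepsilon}2\Bigr)-2f\Bigl(u+\frac\varepsilon2\Bigr).$$

Convexity gives $\Delta_\theta\ge0$, and $\Delta_0=0$. This proves the second claim.

Now take $\theta=1/2$. Direct evaluation gives $\Delta_{1/2}(0)=\kappa\varepsilon$. For $u\ge1$, the quantity $\Delta_{1/2}(u)$ is a second difference with step $\varepsilon/4$, taken where $f''(a)=1/(a\ln2)\le1/\ln2$. Hence

$$0\le\Delta_{1/2}(u)\le\frac{\varepsilon^2}{16\ln2}<\frac{\varepsilon^2}{11}.$$

The $x$ with $u(x)\ge1$ together contribute at most $2^n\varepsilon^2/11=\varepsilon/22<\kappa\varepsilon/4$ to the sum in (2). The others contribute $N\kappa\varepsilon$. This proves the first claim.

To compute $E_0$, only the sum over $r\ge1$ needs attention. Split it into the $m$ ranges $2^i\le r<2^{i+1}$. On such a range $(r+\varepsilon/2)/2^i\in[1,2]$, so by (D) we may replace the logarithm in the summand by $i-2m+\Lambda((r+\varepsilon/2)/2^i)$. The total error is at most the error of $\Lambda$, because the factors multiplying the logarithms sum to at most 1. The summand is now a polynomial in $r$. Its partial sums form a polynomial of degree one higher, which we find by interpolation and evaluate at the ends of the range. □

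Membership rests on a second lemma. We state it with $k$ real parameters for use in Section 4; in the present section $k=0$.

For numbers $a_v$ indexed by $v\in\{0,1\}^k$, and for $\theta\in[0,1]^k$, write

$$a_\theta=\sum_v w_v(\theta)a_v,\qquad w_v(\theta)=\prod_i\theta_i^{v_i}(1-\theta_i)^{1-v_i}.$$

Call a box *narrow* if each of its sides $[l,r]\subset(0,1)$ has dyadic rational endpoints with $r\le2l$ and $1-l\le2(1-r)$. On a narrow box every $w_v$ is positive and varies by a factor of at most $2^k$.

**Lemma 2.** *Fix $k\ge0$. Let $a_v(\omega),b_v(\omega)\in[0,1]$ be #P functions divided by a common denominator computable in polynomial time. Suppose that $\sum_\omega a_v(\omega)\le1$ for each $v$, and that $b_v(\omega)=0$ implies $a_v(\omega)=0$. Given a narrow box $I$ and $\eta=2^{-j}$, with $j$ in unary, there is a polynomial $F$ of polynomial degree, with gap values as coefficients, such that*

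$$\Bigl|F(\theta)-\sum_\omega a_\theta(\omega)\log b_\theta(\omega)\Bigr|\le\eta\qquad\text{for all }\theta\in I.$$

*Proof.* Let $\theta^0$ be a corner of $I$. Then $b_{\theta^0}(\omega)$ is a #P function divided by a known integer of size at most $2^\sigma$, with $\sigma$ polynomial. If it is zero, then $a_\theta(\omega)$ vanishes identically, and $\omega$ contributes nothing to any sum below. Otherwise it lies in $[2^{-\sigma},1]$.

Estimate $b_{\theta^0}(\omega)$ by (A), using a coin sequence $\rho$ of fixed length. Clip the estimate to $[2^{-\sigma},1]$ and round it up to a power of two, $2^{-e}$. The integer $e=e(\omega,\rho)\in\{0,\dots,\sigma\}$ is computable in polynomial time with an NP oracle. If the estimate succeeds, then $2^eb_\theta(\omega)\in[1/\Gamma,\Gamma]$ throughout $I$, where $\Gamma=2^{k+2}$.

Take $\Lambda$ from (D) with error $\eta/2$, and set

$$F(\theta)=2^{-|\rho|}\sum_\rho\sum_\omega a_\theta(\omega)\Bigl(\Lambda\bigl(2^{e(\omega,\rho)}b_\theta(\omega)\bigr)-e(\omega,\rho)\Bigr).$$

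Its coefficients are gap values by the closure properties in Section 2.1.

When the estimate succeeds, the expression in the outer parentheses is within $\eta/2$ of $\log b_\theta(\omega)$. When it fails, the difference is at most

$$U=\|\Lambda\|_1\,2^{\sigma\deg\Lambda}+2\sigma+k,$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. The number $U$ has polynomial length and does not depend on the parameter $\tau$ in (A). We can therefore choose a polynomial $\tau$ with $2^{-\tau}U\le\eta/2$. The total error is then at most $\eta\sum_\omega a_\theta(\omega)\le\eta$. □

**Theorem 1.** *At polynomial precision,* ENTROPY *is $\mathsf{PP}^{\mathsf{NP}}$-complete. Hardness holds with one hypothesis variable, binary variables with at most two parents, fair coins as sources, and all other variables deterministic.*

*Proof.* For membership, apply Lemma 2 with $k=0$, $a=b=\Pr$ and $\eta=2^{-L-1}$. The gap value $F$ is within $\eta$ of $-E(\mathrm{Pred})$. On promised instances, $E(\mathrm{Pred})<q$ holds exactly when $F+q>0$.

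For hardness, let $(\phi,t)$ be an instance of COUNTUNSAT. Construct $\mathcal B_\phi$, and use Lemma 1 to compute a rational $q$ within $\gamma/8$ of $E_0-\gamma(t-3/8)$.

- If $N\ge t$, then $E(\mathrm{Pred})\le E_0-\gamma t\le q-\gamma/4$.
- If $N\le t-1$, then $E(\mathrm{Pred})\ge E_0-\gamma(t-3/4)\ge q+\gamma/4$.

Since $\kappa>1/8$, the promise holds with $L=2n+2m+6$. The whole construction takes polynomial time. □

The second problem of [14] concerns the prediction error itself.

RELATIVEENTROPY
**Instance:** A network $\mathcal B$ with designated sets Hyp and Pred; a distribution $\Pr_{\mathrm{Obs}}$; a rational $q$.
**Question:** Is $D_{\mathrm{KL}}<q$?

**Theorem 2.** *Under the conventions of Section 2,* RELATIVEENTROPY *is $\mathsf{PP}^{\mathsf{NP}}$-complete. Hardness holds for the networks of Theorem 1 with an observation given by independent fair coins.*

*Proof.* For membership, apply Lemma 2 twice with $a=\Pr$ and $\eta=2^{-L-2}$, once with $b=\Pr$ and once with $b=\Pr_{\mathrm{Obs}}$. Compare the difference with $q$.

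For hardness, a uniform observation gives $D_{\mathrm{KL}}=|\mathrm{Pred}|-E(\mathrm{Pred})$. With $q$ as in the previous proof, $D_{\mathrm{KL}}<|\mathrm{Pred}|-q$ holds exactly when $N<t$. This suffices because $\mathsf{PP}^{\mathsf{NP}}$ is closed under complement. □

**Corollary 1.** *Under the conventions of Section 2, each of* ENTROPY *and* RELATIVEENTROPY *is in PP if and only if $\mathsf{PP}=\mathsf{PP}^{\mathsf{NP}}$.*

In [14] the intractability is attributed to the intermediate variables. With many hypotheses and predictions, they are not needed.

**Corollary 2.** *Both problems remain $\mathsf{PP}^{\mathsf{NP}}$-hard when* Int *is empty, the hypotheses are arbitrarily many fair coins, and each prediction is a Boolean function of at most four hypotheses.*

*Proof.* The prediction of $\mathcal B_\phi$ is a function $g(w)$ of the source bits $w$, and every output bit has a formula of polynomial size. From such formulas, the perfect randomized encoding of [1] constructs in polynomial time a function $\hat g(w,\rho)$ with the following properties:

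- each output bit depends on at most four input bits;
- each map $\hat g(w,\cdot)$ is injective;
- the images of $\hat g(w,\cdot)$ and $\hat g(w',\cdot)$ are equal if $g(w)=g(w')$, and disjoint otherwise.

On uniform inputs, the entropy of $\hat g$ is therefore that of $g$ plus $|\rho|$. This use of encodings is due to [7]. Take the bits of $w$ and $\rho$ as hypotheses and those of $\hat g$ as predictions, and shift the thresholds accordingly. □

## 4 Revision of Beliefs and Models

Each way of lowering the error has two variants in [14].

BELIEFREVISION1, BELIEFREVISION2
**Instance:** As in RELATIVEENTROPY.
**Question:** Is there a prior $\psi$ over Hyp with $D_{\mathrm{KL}[\psi]}<q$ (variant 1), or with $D_{\mathrm{KL}}-D_{\mathrm{KL}[\psi]}>q$ (variant 2)?

MODELREVISION1, MODELREVISION2
**Instance:** As in RELATIVEENTROPY, together with a set $\mathbf P$ of table entries.
**Question:** The same, with $\psi$ ranging over new values for $\mathbf P$.

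When entries of a conditional distribution are revised, its other entries keep their proportions and absorb the remaining mass. If they are all zero, they stay zero. For belief revision, our result holds whether $\psi$ ranges over joint priors or over independent priors.

The difficulty in proving membership is that a good revision may take polynomially many bits to describe. Guessing these bits, or searching for them adaptively, would only give a larger class. The next lemma decides whether a good revision exists without finding one.

**Lemma 3.** *Fix $k\ge1$. Let $F$ be a polynomial in $k$ variables, of polynomially bounded degree $d$, with gap values as coefficients. Let $I$ be a rational box, and let $\eta=2^{-j}$ with $j$ in unary. From the signs of polynomially many gap values, chosen nonadaptively, one can distinguish $\min_IF<-\eta$ from $\min_IF\ge0$ in polynomial time.*

*Proof.* After an affine substitution, $I=[-1,1]^k$. The polynomial $c(a)=4a^3-3a$ maps both $[-1,1]$ and $[-\frac12,\frac12]$ onto $[-1,1]$. Put $R(\xi)=F(c(\xi_1),\dots,c(\xi_k))$. Its degree is at most $3d$, and $\|R\|_1\le2^b$ for a known polynomial $b$. Choose a polynomially bounded even integer $M>3d$ with $(3/2)^M\ge2^b$ and $k(3/4)^M\le\eta$, and define

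$$G(\xi)=R(\xi)+\sum_{i=1}^k(3\xi_i/2)^M.$$

If $\mu=\max_i|\xi_i|\ge1$, then $G(\xi)\ge(3/2)^M\mu^M-2^b\mu^{3d}\ge0$, and this bound tends to infinity with $\mu$. So if $\min_IF\ge0$, then $G\ge0$ everywhere. If $\min_IF<-\eta$, then $G$ is negative somewhere in $[-\frac12,\frac12]^k$, and hence at a global minimizer. It remains to decide whether $G$ is negative at some real critical point.

The critical points are the solutions of

$$\xi_i^{M-1}=-\frac{(2/3)^M}{M}\,\partial_iR(\xi)\qquad(1\le i\le k).\tag{3}$$

The right sides have degree less than $M-1$, and the left sides are pairwise coprime. So these equations form a Gröbner basis for any graded order. The quotient algebra has as a basis the $(M-1)^k$ monomials $\xi^\alpha$ with all $\alpha_i\le M-2$.

For a polynomial $W$, let $\mathcal H_W$ be the symmetric matrix whose $(\alpha,\beta)$ entry is the trace of multiplication by $W\xi^{\alpha+\beta}$ on this algebra. The multivariate Hermite theorem [2, Chapter 4] states that the signature of $\mathcal H_W$ equals the sum of $\operatorname{sign}W$ over the distinct real solutions of (3). The number of real critical points with $G<0$ is therefore

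$$\tfrac12\bigl(\operatorname{signature}\mathcal H_{G^2}-\operatorname{signature}\mathcal H_G\bigr).$$

We check that the entries of both matrices are gap values. An entry is the sum, over basis monomials $\xi^\delta$, of the coefficient of $\xi^\delta$ in the normal form of $W\xi^{\alpha+\beta+\delta}$. This polynomial has degree at most $M'=(3k+2)M$.

Consider the following linear map on polynomials of degree at most $M'$. It fixes the basis monomials. In any other monomial it rewrites one factor $\xi_i^{M-1}$ by (3), for the least possible $i$. Its matrix has polynomial size, and its entries are gap values. Every rewriting lowers the degree, so the $M'$-th power of this matrix computes normal forms.

Thus the entries of $\mathcal H_G$ and $\mathcal H_{G^2}$ are gap values. So are the coefficients of their characteristic polynomials, which are signed sums of principal minors. These polynomials have only real roots, so Descartes' rule of signs gives both signatures from the signs of the coefficients. □

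**Theorem 3.** *Under the conventions of Section 2, the following problems are $\mathsf{PP}^{\mathsf{NP}}$-complete for every fixed $k\ge1$: both variants of* BELIEFREVISION *with $|\Omega(\mathrm{Hyp})|\le k+1$, and both variants of* MODELREVISION *with $|\mathbf P|\le k$.*

*Proof.* We first prove membership. Each distribution under revision ranges over a simplex with rational vertices, and the dimensions of these simplices sum to at most $k$. A simplex with vertices $v_1,\dots,v_{j+1}$ is the image of $[0,1]^j$ under the multilinear map

$$\theta_1v_1+(1-\theta_1)\bigl(\theta_2v_2+(1-\theta_2)(\cdots v_{j+1})\bigr).$$

A joint probability uses at most one entry of each distribution. Hence the revised predictions have the form $p_\theta(\omega)=\sum_vw_v(\theta)p_v(\omega)$ with $\theta\in[0,1]^k$, where each $p_v$ is a marginal of an explicit network.

Put $\Phi(\theta)=D_{\mathrm{KL}[\theta]}-q$ for variant 1, and $\Phi(\theta)=D_{\mathrm{KL}[\theta]}-D_{\mathrm{KL}}+q$ for variant 2. With $\eta=2^{-L-2}$, we must distinguish $\min\Phi\le-4\eta$ from $\min\Phi\ge4\eta$.

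Since $\int_0^1(1+\ln a)^2\,da=1$, the Cauchy–Schwarz inequality gives $|f(a)-f(a')|\le2\sqrt{|a-a'|}$ on $[0,1]$. Moving every coordinate of $\theta$ by at most $2^{-J}$ changes each $p_\theta(\omega)$ by at most $k2^{-J}$. Also $|\log\Pr_{\mathrm{Obs}}(\omega)|\le s$. When $k2^{-J}\le1$, such a move therefore changes $\Phi$ by at most

$$2^s(s+2)\sqrt{k2^{-J}}.\tag{4}$$

Choose a polynomially bounded $J\ge2$ that makes (4) at most $\eta$.

The intervals $[2^{-i-1},2^{-i}]$ for $1\le i<J$, together with their reflections about $1/2$, give fewer than $(2J)^k$ narrow boxes that cover $[2^{-J},1-2^{-J}]^k$. On each box $I$, at most four applications of Lemma 2 give a polynomial $F_I$ within $\eta$ of $\Phi$. On a yes-instance, $\min_IF_I\le-2\eta$ for some $I$. On a no-instance, $\min_IF_I\ge3\eta$ for every $I$. Lemma 3 separates these cases with one round of $\mathsf{PP}^{\mathsf{NP}}$ queries, and (B) gives membership.

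For hardness of variant 2, take $\mathcal B_\phi$ with a uniform observation, and allow only $\Pr(H=1)$ to be revised. By Lemma 1, the largest possible decrease in error is $E_0-E(\mathrm{Pred})$, which lies in $[\gamma N,\gamma(N+1/4)]$. A rational $q$ within $\gamma/8$ of $\gamma(t-3/8)$ separates $N\ge t$ from $N<t$ with margin $\gamma/4$.

For hardness of variant 1, take a hard instance from Theorem 2, with error $D$. Add a fair source $H'$ and one prediction variable that copies it, keeping the observation uniform. Make $H'$ the only hypothesis and $\Pr(H'=1)$ the only revisable entry. Every revision has error $D+1-E(H')$, so the minimum is $D$. □

## 5 Observation and Intervention

The remaining problems of [14] act on intermediate variables.

ADDOBSERVATION1, ADDOBSERVATION2
**Instance:** As in RELATIVEENTROPY, together with a set $\mathbf O\subseteq\mathrm{Int}$.
**Question:** Is there an $\mathbf o\in\Omega(\mathbf O)$ of positive probability with $D_{\mathrm{KL}[\mathbf o]}<q$ (variant 1), or with $D_{\mathrm{KL}}-D_{\mathrm{KL}[\mathbf o]}>q$ (variant 2)?

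Here the prediction is conditioned on $\mathbf o$. In INTERVENTION1 and INTERVENTION2, the designated variables are instead set to the chosen values.

**Theorem 4.** *Under the conventions of Section 2, these four problems are $\mathsf{PP}^{\mathsf{NP}}$-complete when the designated variables have polynomially many joint values. Hardness holds with one binary designated variable.*

*Proof.* For membership, put $a(\omega)=\Pr(\omega,\mathbf o)$. Then

$$\Pr(\mathbf o)\,D_{\mathrm{KL}[\mathbf o]}=\sum_\omega a(\omega)\bigl(\log a(\omega)-\log\Pr\nolimits_{\mathrm{Obs}}(\omega)-\log\Pr(\mathbf o)\bigr).$$

Define $\Phi(\mathbf o)$ as in the previous proof, and read $\Pr(\mathbf o)\Phi(\mathbf o)$ as zero when $\Pr(\mathbf o)=0$. On a yes-instance this product is at most $-2^{-s-L}$ for some $\mathbf o$. On a no-instance it is nonnegative for every $\mathbf o$.

Lemma 2 approximates the product by a gap value within $2^{-s-L-2}$. Compare each approximation with $-2^{-s-L-1}$ and apply (B). For an intervention, each choice gives an ordinary network, and the same argument applies without conditioning.

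For hardness of variant 2, use $\mathcal B_\phi$ with a uniform observation and $\mathrm{Hyp}=\{C\}$, and designate $H$. Since $H$ is a source, observing or setting it amounts to choosing $\theta\in\{0,1\}$ in Lemma 1. The best decrease is thus the same as in Theorem 3. For variant 1, use the extended network from that proof, with $\mathrm{Hyp}=\{C\}$, and designate $H'$. Both of its values give error $D+1$. □

## 6 The Role of the Size Parameters

Our lower bounds use many prediction variables, and our upper bounds limit the freedom to revise. We consider the two in turn.

**Theorem 5.** *If $|\Omega(\mathrm{Pred})|$ is polynomially bounded, then all problems of Theorems 1–4, with the restrictions stated there, are in PP. In particular, this holds when $\Pr_{\mathrm{Obs}}$ is given as a table.*

*Proof.* The NP oracle entered only through the exponents $e$ in Lemma 2. That lemma is used polynomially many times, and each use now involves polynomially many outcomes $\omega$.

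In a first round of PP queries, ask whether $b_{\theta^0}(\omega)\ge2^{-i}$, for every use, every $\omega$ and every $0\le i\le\sigma$. The answers give a table of valid exponents. With this table as part of the input, the average over $\rho$ is unnecessary, and all gap values have numerators in GapP. Their signs are found in a second round of PP queries. Membership follows from (B). □

This matches the PP-hardness results of [14] for a single prediction variable. It also places belief revision in PP in that case, for any fixed number of binary hypotheses.

The $\mathsf{NP}^{\mathsf{PP}}$ upper bounds of [14] rely on evaluating the error with a PP oracle. For the following problems they remain valid whether or not $\mathsf{PP}=\mathsf{PP}^{\mathsf{NP}}$.

**Corollary 3.** *Under the conventions of Section 2, both variants of* MODELREVISION, ADDOBSERVATION *and* INTERVENTION *are in $\mathsf{NP}^{\mathsf{PP}}$, with no bound on* Pred *or on the designated set.*

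*Proof.* For model revision, (4) shows that polynomially many bits per parameter suffice to come within $\eta$ of the minimum, even when $k$ is part of the input. Guess these bits, approximate $\Phi$ at that point within $\eta$ by Lemma 2, and test the sign. For observation and intervention, guess the values and perform the test from Theorem 4. In each case the test is in $\mathsf{PP}^{\mathsf{NP}}$, and hence in $\mathsf P^{\mathsf{PP}}$ by (C). □

## 7 Conclusion

With polynomially many bits of precision and a strictly positive observation given by a network, the PP lower bounds of [14] for entropy and prediction error rise to $\mathsf{PP}^{\mathsf{NP}}$, and no further. The same class captures lowering the error when the revision has a fixed number of degrees of freedom. The extra oracle comes from predictions with many outcomes. Their entropy can count how many of exponentially many formulas are unsatisfiable, whereas with polynomially many outcomes the problems are in PP.

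Our lower bounds also apply to exact comparison with a rational threshold, but our upper bounds use the precision promise. Without it, one must determine the sign of a linear form in exponentially many logarithms. We leave the complexity of that problem open.

## References

1. B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4):845–888, 2006.
2. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
3. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.
4. A. Bouland, L. Chen, D. Holden, J. Thaler, and P. N. Vasudevan. On the power of statistical zero knowledge. In *Proceedings of FOCS*, 2017.
5. A. Clark. Whatever next? Predictive brains, situated agents, and the future of cognitive science. *Behavioral and Brain Sciences*, 36(3):181–204, 2013.
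6. G. F. Cooper and E. Herskovits. Determination of the entropy of a belief network is NP-hard. Technical Report KSL-90-21, Stanford University, 1990.
7. Z. Dvir, D. Gutfreund, G. N. Rothblum, and S. Vadhan. On approximating the entropy of polynomial mappings. In *Proceedings of Innovations in Computer Science*, 2011.
8. S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1):116–148, 1994.
9. L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124(1):1–6, 1996.
10. K. J. Friston. The free-energy principle: A unified brain theory? *Nature Reviews Neuroscience*, 11(2):127–138, 2010.
11. O. Goldreich, A. Sahai, and S. Vadhan. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. In *Proceedings of CRYPTO*, 1999.
12. Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Proceedings of COLT*, 2018.
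13. M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.
14. J. Kwisthout. Minimizing relative entropy in Hierarchical Predictive Coding. In *Proceedings of the European Workshop on Probabilistic Graphical Models*, 2014.
15. J. Kwisthout and L. C. van der Gaag. The computational complexity of sensitivity analysis and parameter tuning. In *Proceedings of UAI*, pages 349–356, 2008.
16. L. K. Lee, G. I. Webb, D. F. Schmidt, and N. Piatkowski. Computing marginal and conditional divergences between decomposable models with applications. arXiv:2310.09129, 2023.
17. M. Scutari. Entropy and the Kullback-Leibler divergence for Bayesian networks: Computational complexity and efficient implementation. arXiv:2312.01520, 2023.
18. L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.
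19. S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5):865–877, 1991.
20. S. Toda and M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 21(2):316–328, 1992.
21. J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM*, 38(3):753–774, 1991.
22. H. Yasuoka and T. Terauchi. On bounding problems of quantitative information flow. In *Proceedings of ESORICS*, 2010.
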